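\documentclass{article}
\usepackage[a4paper, total={7in, 10in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{The green transition of many firms: Adjustment costs, profit gaps, and the global dynamics of evolutionary competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Radi and Westerhoff classified the locally stable pure states of a replicator model in which two identical firms pay to switch between a green and a brown technology. We study the global dynamics for any number of firms with positive total adjustment costs. Every mixed equilibrium is unstable, which proves their conjecture. For identical firms, almost every orbit converges to a pure state if the profit gap is monotone in the number of green competitors. Every nonmonotone pattern of rises and falls, by contrast, is realized by profits that produce an attracting cycle. For heterogeneous firms with arbitrary interactions and no payoff ties, almost every orbit converges to a stable pure state if each firm's total adjustment cost is at least three times its exposure to its competitors. No factor below one suffices. These results hold at every intensity of choice. For two identical firms, they turn the nine local scenarios into global ones.
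\end{abstract}

\section{Introduction}

A climate policy is judged by the technologies that firms end up using. Local stability of an all-green industry says little about this when the industry starts far from that state. One also needs to know which other long-run outcomes are possible, including outcomes in which firms never stop changing technology.

\citet{RW} address the green transition with an exponential replicator dynamics that includes adjustment costs. Their main result, Proposition 3, distinguishes nine scenarios for two identical firms according to the local stability of the four pure states.\footnote{We refer throughout to the arXiv version. The journal version is \citet{RW25}.} They conjecture that inner equilibria are never stable, and they explore the basins of attraction by simulation. In this paper, we prove the conjecture, make the classification global, and extend the analysis to any number of firms. Like them, we assume that each firm has at least one positive adjustment cost.

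We proceed in three stages. First, we show that every equilibrium at which some firm randomizes is unstable, whatever the profits (Proposition \ref{P:local}).

Second, we consider identical firms. If the profit gap between the green and the brown technology is monotone in the number of green competitors, almost every orbit converges to a pure state. No other pattern of rises and falls guarantees this (Proposition \ref{P:identical}). With two firms the gap is always monotone, so in all nine scenarios the stable pure states attract almost every orbit. We also show that the two-firm model with a nonconstant gap has at most three inner equilibria and, when the gap is increasing, we determine which of the green and brown basins is larger (Corollary \ref{C:two}).

Third, we let firms differ in profits, costs, and intensity of choice, and we impose no sign or symmetry condition on their interactions. In the absence of payoff ties, almost every orbit converges to a stable pure state if each firm's total adjustment cost is at least three times its exposure to its competitors (Proposition \ref{P:hetero}). This factor depends neither on the number of firms nor on the intensities of choice. For moderate intensities of choice any factor above one suffices, and the threshold one is exact.

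Section \ref{S:lit} discusses earlier work and Section \ref{S:model} presents the model. Sections \ref{S:local}, \ref{S:identical}, and \ref{S:hetero} carry out the three stages, and Section \ref{S:conc} lists what remains open. Appendix \ref{A:A} collects properties of the map. Appendix \ref{A:B} contains the proofs.

\section{Related literature}\label{S:lit}

\subsection{Technology adoption and exponential replicator dynamics}

The model of \citet{RW} builds on the discrete choice approach to technological transitions of \citet{Zeppini}. Without adjustment costs, it reduces to the exponential weights algorithm. For that algorithm, \citet{Wang} prove convergence in symmetric $2\times2$ games, subject to a bound on the step size for some initial conditions. In anti-coordination games, they show that unequal initial conditions lead to a pure equilibrium at every step size. This is the closest precursor of Proposition \ref{P:identical}-(2). With equal initial conditions, \citet{PPP} and \citet{Chotibut} find cycles and chaos in congestion games. The cycles of Proposition \ref{P:identical}-(3) attract open subsets of the whole state space, so they survive unequal initial conditions.

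\subsection{Methods}

Multi-population replicator flows preserve volume in suitable coordinates, which prevents inner equilibria from being asymptotically stable \citep{EshelAkin}. \citet{CP} use volume expansion to establish divergence of exponential weights in zero-sum games. We borrow this viewpoint, but our expansion comes from adjustment costs and yields convergence. The determinant estimate involved is of a type due to \citet{Ostrowski}.

The passage from linear instability to a null set of initial conditions follows \citet{Lee}. Counting exceptional points along ordered lines is standard for monotone systems, see \citet{HS}. The general theory of monotone maps, however, gives generic convergence only to cycles \citep{PT}. Finally, our count of equilibria uses the Schwarzian derivative, as in \citet{Singer}. We prove the versions of these tools that we need.

\section{Model Setup}\label{S:model}

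There are $N\geq2$ firms. Firm $i$ is green with probability $\eta_i$, independently of the others, so the state space is $\mathcal D=[0,1]^N$. Its vertices $e\in\{0,1\}^N$ are the pure states. Points and orbits in $(0,1)^N$ are called \emph{inner}.

The \emph{profit gap} $\delta_i(e)$ is the profit of firm $i$ when green minus its profit when brown. It is an arbitrary function of the competitors' technologies $(e_j)_{j\neq i}$. Its expectation $\delta_i(\eta)$ is affine in each $\eta_j$ and independent of $\eta_i$. Firm $i$ pays $C_i^G\geq0$ to turn green and $C_i^B\geq0$ to turn brown, and its intensity of choice is $\beta_i>0$. Throughout, the \emph{total adjustment cost} satisfies
\[
C_i:=C_i^B+C_i^G>0 .
\]
The revision protocol of \citet{RW} gives $\eta^{t+1}=F(\eta^t)$, where
\begin{equation}\label{map}
F_i(\eta)=\frac{\eta_i^2}{\eta_i+(1-\eta_i)\exp\left(-\beta_i(\delta_i(\eta)+C_i^B)\right)}
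+\frac{\eta_i(1-\eta_i)}{\eta_i+(1-\eta_i)\exp\left(-\beta_i(\delta_i(\eta)-C_i^G)\right)} .
\end{equation}
The interior and all faces of $\mathcal D$ are invariant, and every vertex is an equilibrium.

The \emph{margin} of firm $i$ at a vertex $e$ is what it would lose by switching:
\[
m_i(e)=\delta_i(e)+C_i^B\ \text{ if }e_i=1,\qquad m_i(e)=C_i^G-\delta_i(e)\ \text{ if }e_i=0 .
\]
A vertex is \emph{strict} if all its margins are positive. There are \emph{no ties} if no margin at any vertex is zero. We say that the industry \emph{settles} if the orbit of Lebesgue-almost every initial condition converges to a vertex.

Firms are \emph{identical} if they share $\beta$, $C^B$, and $C^G$, and each has the profit gap $\Delta_k$ when $k$ competitors are green. We call $(\Delta_0,\dots,\Delta_{N-1})$ the \emph{schedule}. Its \emph{pattern} is the sequence of signs, in $\{-,0,+\}$, of the differences $\Delta_{k+1}-\Delta_k$.

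The model of \citet{RW} is the case of two identical firms. If $\Pi^{XY}$ is the profit from technology $X$ against technology $Y$, then
\[
\Delta_0=\Pi^{GB}-\Pi^{BB},\qquad \Delta_1=\Pi^{GG}-\Pi^{BG},
\]
and their parameter $a$ equals $\Delta_0-\Delta_1$.

\section{Dynamics of the model near its equilibria}\label{S:local}

\begin{proposition}\label{P:local}
For arbitrary profit gaps, model \eqref{map} has the following properties.
\begin{itemize}
\item[(1)] At every equilibrium that is not a vertex, the Jacobian matrix has an eigenvalue with real part greater than one.
\item[(2)] The initial conditions whose orbits converge to such equilibria form a null set.
\item[(3)] Strict vertices are locally asymptotically stable. If there are no ties, no inner orbit converges to any other vertex.
\end{itemize}
\end{proposition}

For two identical firms, part (1) proves the conjecture of \citet{RW}. The reason is that adjustment costs make adoption self-reinforcing. A firm that is more likely to be green is more likely to face the cost of turning brown, so its odds of being green grow faster. Interaction with competitors may offset this effect in some directions, but it leaves the trace of the Jacobian matrix unchanged.

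Proposition \ref{P:local} does not exclude attracting cycles or more complicated attractors. These are the subject of the next two sections.

\section{Dynamics of the model with identical firms}\label{S:identical}

\subsection{The role of the profit gap}

We write $\eta\ll\eta'$ if $\eta_i<\eta_i'$ for all $i$.

\begin{proposition}\label{P:identical}
Consider $N\geq2$ identical firms, and fix any $\beta>0$ and $C^B,C^G\geq0$ with $C^B+C^G>0$. Ties are allowed.
\begin{itemize}
\item[(1)] If $\Delta_0\leq\dots\leq\Delta_{N-1}$, the industry settles. In any set of inner initial conditions totally ordered by $\ll$, at most $2N$ have orbits that fail to converge to a vertex.
\item[(2)] If $\Delta_0\geq\dots\geq\Delta_{N-1}$, the industry settles. Every inner orbit with pairwise distinct initial coordinates converges to a vertex or to an equilibrium on an edge.
\item[(3)] For every pattern containing both $+$ and $-$, some schedule with that pattern has an asymptotically stable inner cycle of period two. The cycle persists under small changes of the schedule.
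\end{itemize}
Hence the industry settles for all schedules with a given pattern if and only if the pattern does not contain both $+$ and $-$.
\end{proposition}

Green technology progress raises the profit gap as adoption spreads, while a transition risk that is relaxed as adoption spreads lowers it. The industry settles if the same force prevails at every level of adoption. If the prevailing force changes, which requires at least three firms, adoption can oscillate forever from an open set of initial conditions. Such schedules are compatible with green and brown profits that are both positive and increasing in $k$, because adding a large multiple of $k+1$ to both leaves the gap unchanged.

\subsection{The nine scenarios with two firms}

Table \ref{tab} lists the scenarios of \citet[Proposition 3]{RW} and their strict vertices. We write $\eta_{11}=(1,1)$ for the green transition, $\eta_{00}=(0,0)$ for its failure, and $\eta_{10}=(1,0)$ and $\eta_{01}=(0,1)$ for the partial transitions. Basins of attraction are denoted by $\mathcal B(\cdot)$.

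\begin{table}[h]
\centering
\begin{tabular}{c|lll}
 & $\Delta_1<-C^B$ & $-C^B<\Delta_1<C^G$ & $\Delta_1>C^G$\\ \hline
$\Delta_0<-C^B$ & 5: $\eta_{00}$ & 2: $\eta_{00},\eta_{11}$ & 3: $\eta_{00},\eta_{11}$\\
$-C^B<\Delta_0<C^G$ & 4: $\eta_{00},\eta_{10},\eta_{01}$ & 1: all four & 6: $\eta_{00},\eta_{11}$\\
$\Delta_0>C^G$ & 8: $\eta_{10},\eta_{01}$ & 7: $\eta_{11},\eta_{10},\eta_{01}$ & 9: $\eta_{11}$
\end{tabular}
\caption{Scenario numbers and strict vertices.}\label{tab}
\end{table}

\begin{corollary}\label{C:two}
Consider two identical firms with $a\neq0$ and any $\beta>0$.
\begin{itemize}
\item[(1)] In each scenario, almost every orbit converges to one of the vertices listed in Table \ref{tab}.
\item[(2)] In Scenarios 5 and 9, every inner orbit does so. In Scenario 8, inner orbits converge to $\eta_{10}$ if $\eta_1^0>\eta_2^0$ and to $\eta_{01}$ if $\eta_1^0<\eta_2^0$. In Scenarios 2, 3, and 6, the inner points outside the two basins form a single curve, which is Lipschitz in log-odds coordinates.
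\item[(3)] There are at most three inner equilibria, and this bound is attained.
\item[(4)] In Scenarios 2, 3, and 6, and in Scenario 1 with $a<0$, the difference $\operatorname{area}\mathcal B(\eta_{11})-\operatorname{area}\mathcal B(\eta_{00})$ has the same sign as
\[
\Theta:=\Delta_0+\Delta_1+C^B-C^G .
\]
In these cases, any positive lump-sum tax on brown production strictly increases $\operatorname{area}\mathcal B(\eta_{11})$.
\end{itemize}
\end{corollary}

The condition $\Theta>0$ is risk dominance \citep{HarsanyiSelten}, corrected for adjustment costs. It does not involve $\beta$. It always fails in Scenario 2 and always holds in Scenario 6, which confirms the ranking of the two basins that \citet{RW} expected there. In Scenario 3, the basins have equal areas only when $\Theta=0$.\footnote{We do not use their description of the edge equilibria as saddles, which needs a qualification. In their numerical example of Scenario 2, the equilibrium $(1,\eta^+)$ has $\eta^+=(e^{0.05}-1)/(e^{0.05}+e^{0.35}-2)<1/8$. Its transverse eigenvalue is $\exp(0.1-0.45\eta^+)>1$, so it is a repellor, in agreement with their Lemma 1-(P18).}

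\section{Dynamics of the model with heterogeneous firms}\label{S:hetero}

Let $e^{(j)}$ be the vertex obtained from $e$ by changing the technology of firm $j$. The \emph{exposure} of firm $i$ is
\[
\Lambda_i=\max_{e\in\{0,1\}^N}\ \sum_{j\neq i}\left|\delta_i(e^{(j)})-\delta_i(e)\right| .
\]
If the gap is an affine function of the share of green competitors with slope $-a$, then $\Lambda_i=|a|$ for every $N$.

\begin{proposition}\label{P:hetero}
Consider $N\geq2$ firms with arbitrary profit gaps and no ties. Suppose that each firm $i$ satisfies at least one of the following conditions:
\begin{itemize}
\item[(a)] $C_i\geq3\Lambda_i$;
\item[(b)] $C_i>\Lambda_i$ and $\beta_i\Lambda_i\leq2$.
\end{itemize}
Then almost every orbit converges to a strict vertex.

Conversely, whenever $0<C<\Lambda$, there are two firms with $C_i=C$, $\Lambda_i=\Lambda$, and no ties, such that almost every orbit fails to converge, for all $\beta_1,\beta_2>0$.
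\end{proposition}

The proposition requires no potential function and no order structure. Some firms may gain from imitating their competitors while others gain from differing from them. Condition (a) involves neither the intensities of choice nor the levels of the profit gaps. Lump-sum taxes and subsidies, even firm-specific ones, therefore preserve it. As long as they create no ties, a regulator can find all outcomes that occur with positive probability by checking the signs of the margins.

\section{Conclusions}\label{S:conc}

The nine scenarios of \citet{RW} describe the fate of almost every orbit of their model. In larger industries, mixed equilibria remain unstable, but attracting cycles can appear. They are excluded by a monotone profit gap when firms are identical, and by adjustment costs that are large relative to exposure when there are no ties.

Two questions remain open. The smallest factor that can replace $3$ in Proposition \ref{P:hetero}-(a) lies between $1$ and $3$, and we have not determined it. We have also not compared the two basins in Scenario 1 when $a>0$.

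\appendix

\section{General properties of model \eqref{map}}\label{A:A}

Let $\sigma(z)=1/(1+e^{-z})$. For fixed $c>0$ and $z,u\in\R$, put
\[
x=\sigma(z),\quad p=x(1-x),\quad s=\sigma(z+u+c),\quad n=\sigma(z+u-c),\quad d=s-n,\quad \mu=1-e^{-2c},
\]
\[
f(z,u)=xs+(1-x)n,\qquad g(z,u)=\sigma^{-1}(f(z,u))-z .
\]
Subscripts $z$ and $u$ denote partial derivatives. In the log-odds coordinates $z_i=\sigma^{-1}(\eta_i)$, the inner dynamics is the map $T:\R^N\to\R^N$ given by
\begin{equation}\label{logit}
T_i(z)=z_i+g^i(z_i,v_i(\eta)),\qquad v_i=\beta_i\left(\delta_i+\frac{C_i^B-C_i^G}{2}\right),
\end{equation}
where $g^i$ is $g$ with $c=c_i:=\beta_iC_i/2$. Writing $p_j=\eta_j(1-\eta_j)$ and $\partial_j=\partial/\partial\eta_j$, we have
\begin{equation}\label{jac}
(DT)_{ii}=1+g^i_z,\qquad (DT)_{ij}=g^i_u\,p_j\,\partial_jv_i\quad(j\neq i).
\end{equation}
Null sets are the same in both coordinate systems. The \emph{corner} $\mathcal C_K(e)$ at a vertex $e$ is the set of $z$ with $(2e_i-1)z_i>K$ for all $i$. We write $\one=(1,\dots,1)$.

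\begin{lemma}\label{L}
The following properties hold.
\begin{itemize}
\item[(P1)] $g(-z,-u)=-g(z,u)$ and $|g(z,u)-u|<c$. As $z\to\pm\infty$, $g(z,u)\to u\pm c$, locally uniformly in $u$. In particular, the increments $T_i(z)-z_i$ are bounded in modulus by a constant $M$, and they tend to $(2e_i-1)\beta_im_i(e)$ as $\eta\to e$.
\item[(P2)] $e^{-2c}\leq g_u<1$ and $0<\mu pg_u\leq g_z\leq e^{2c}p$.
\item[(P3)] The equation $g(z,u)=0$ holds if and only if $|u|<c$ and
\[
x=R(u):=\frac{e^{c-u}-1}{e^{c+u}+e^{c-u}-2}.
\]
Its solution $u=h(z)$ is a decreasing bijection from $\R$ onto $(-c,c)$, and $-z\leq h(z)\leq0$ for $z\geq0$.
\item[(P4)] Let $L\geq0$. The inequality
\begin{equation}\label{key}
(Lpg_u)^2\leq2g_z
\end{equation}
holds in each of these cases: (i) $|z|$ exceeds a constant depending only on $L$ and $c$; (ii) $L\leq\min\{2,2c\}$; (iii) $L\leq2c/3$ and $|u-h(z)|\leq L$.
\item[(P5)] Let $y_{t+1}=y_t+g(y_t,\alpha_t)$ and $y'_{t+1}=y'_t+g(y'_t,\alpha'_t)$, where $y_0>y_0'$ and $\alpha_t\geq\alpha_t'$ are bounded sequences. Then $y_t-y_t'$ is increasing. It tends to infinity if $(y_t)$ or $(y_t')$ has a bounded subsequence. Consequently, $\max\{|y_t|,|y_t'|\}\to\infty$.
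\item[(P6)] Preimages of null sets under $T$ are null.
\item[(P7)] If a real $N\times N$ matrix $E$ has zero diagonal and $\sum_j|E_{ij}|\leq\varepsilon_i<1$ for all $i$, then $\det(I+E)\geq\prod_i(1-\varepsilon_i^2)^{1/2}$.
\end{itemize}
\end{lemma}

For identical firms, put $u_k=\beta(\Delta_k+(C^B-C^G)/2)$. Then $v_i$ is the expectation of $u_k$ over the number $k$ of green competitors. If $X$ counts the green firms other than $i$ and $j$, then
\begin{equation}\label{diff}
\partial_jv_i=\mathbb E[u_{X+1}-u_X],\qquad v_i-v_j=(\eta_j-\eta_i)\,\mathbb E[u_{X+1}-u_X].
\end{equation}
By (P1), the reflection $z\mapsto-z$ conjugates the model with values $(u_k)$ to the \emph{mirror model} with values $(-u_{N-1-k})$. The mirror model has the same pattern in reverse order.

\section{Technical results and proofs}\label{A:B}

\begin{proof}[Proof of Lemma \ref{L}]
(P1) The symmetry follows from $\sigma(-z)=1-\sigma(z)$, and the bound follows from $n<f<s$. As $z\to-\infty$, we have $f/x=s+(1-x)n/x\to e^{u-c}$, locally uniformly in $u$. This gives one limit, and symmetry gives the other.

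(P2) Direct calculation yields
\[
f_u=xs(1-s)+(1-x)n(1-n),\qquad f_z=f_u+pd,\qquad f(1-f)=f_u+pd^2 .
\]
Therefore,
\begin{equation}\label{gder}
g_z=\frac{pd(1-d)}{f_u+pd^2},\qquad g_u=\frac{f_u}{f_u+pd^2}.
\end{equation}
Since $s(1-n)=e^{2c}n(1-s)$, we also have
\begin{equation}\label{dd}
d=\mu s(1-n)=(e^{2c}-1)\,n(1-s).
\end{equation}
Both $s(1-s)$ and $n(1-n)$ exceed $n(1-s)$, so $d\leq(e^{2c}-1)f_u$. This gives the bounds on $g_u$ and the upper bound on $g_z$. Next,
\[
(1-n)(1-d)=1-s+nd\geq1-s,\qquad s(1-d)=n+(1-s)d\geq n .
\]
By \eqref{dd}, $d(1-d)\geq\mu\max\{s(1-s),n(1-n)\}\geq\mu f_u$. This is the lower bound on $g_z$.

(P3) The equation $f=x$ reads $x(1-s)=(1-x)n$, that is, $e^z(e^{c+u}-1)=e^{c-u}-1$. This forces $|u|<c$ and gives the formula for $R$ and the bijection. For $z\geq0$, we have $h\leq0$ and $e^z=(e^{c+|h|}-1)/(e^{c-|h|}-1)\geq e^{2|h|}$.

(P4) By (P2) and \eqref{gder}, it suffices to show that
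\begin{equation}\label{suff}
\frac{L^2}{2}\leq\frac{\mu}{pg_u}=\mu\left(\frac1p+\frac{d^2}{f_u}\right).
\end{equation}
Since $1/p=2+e^z+e^{-z}$, case (i) is immediate. In case (ii), $\mu\geq1-e^{-L}\geq L/4$, so $\mu/p\geq L\geq L^2/2$.

In case (iii), we may assume $L>2$ by (ii), and $z\geq0$ by symmetry. Then $c>3$ and $c-L\geq L/2$. We claim that
\begin{equation}\label{claim}
\frac1p+\frac{d^2}{f_u}\geq2+0.97\,e^{L/2}.
\end{equation}
If $z\geq c-L$, the term $1/p$ suffices. Otherwise, put $w=z+u$. By (P3), $-L\leq w\leq z+L$, so $|w|<c$. Multiplying the two expressions in \eqref{dd} gives $d^2=\mu^2e^{2c}s(1-s)n(1-n)$, and hence
\[
\mu^2e^{2c}\frac{f_u}{d^2}=2+e^c\left[xe^{-w}+(1-x)e^{w}\right]+e^{-c}\left[xe^{w}+(1-x)e^{-w}\right].
\]
The first bracket is convex in $w$. At both $w=-L$ and $w=z+L$ it equals $xe^L+(1-x)e^{-L}$, so it is at most $e^L$. The second bracket is at most $e^c$. Thus
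\[
\frac{d^2}{f_u}\geq\frac{\mu^2e^{2c}}{3+e^{c+L}}\geq\frac{(1-e^{-6})^2}{1+3e^{-5}}\,e^{c-L}\geq0.97\,e^{L/2},
\]
which proves \eqref{claim}.

Now write $L/2=2+y$ with $y>-1$. Then $e^y\geq1+y+y^2/2+y^3/6\geq1+y+y^2/3$. Since $\mu>0.99$ and $0.96\,e^2>7$, the right-hand side of \eqref{suff} exceeds $1.9+7(1+y+y^2/3)$. Subtracting $L^2/2=8+8y+2y^2$ leaves $0.9-y+y^2/3$, which is positive.

(P5) Put $r_t=y_t-y_t'$. By (P2) and induction,
\[
r_{t+1}-r_t\geq g(y_t,\alpha_t')-g(y_t',\alpha_t')>0 .
\]
If $|y_t|\leq K$ or $|y_t'|\leq K$, then $[y_t',y_t]$ contains an interval of length $r_0$ inside $[-K-r_0,K+r_0]$. Since $g_z$ is continuous and positive, $r_{t+1}-r_t$ is then at least a positive constant independent of $t$. This gives the second assertion. The two sequences therefore cannot be bounded along a common subsequence, which is the third.

(P6) By \eqref{jac} and (P2), $DT\to I$ as all $z_i\to\infty$. The real-analytic function $\det DT$ is thus not identically zero, so its zero set is null. The complement of this set is covered by countably many open sets on which $T$ is a diffeomorphism.

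(P7) The determinant is affine in each row. Its minimum under the constraints is therefore attained when each row $i$ of $E$ has a single entry $\pm\varepsilon_i$, in some column $\pi(i)\neq i$, and zeros elsewhere. In that case,
\[
\det(I+E)=\prod_\Gamma\Big(1\pm\prod_{i\in\Gamma}\varepsilon_i\Big),
\]
where $\Gamma$ runs over the cycles of the map $\pi$. These cycles are disjoint, and each contains two distinct indices $i,j$. The corresponding factor is at least $1-\varepsilon_i\varepsilon_j\geq(1-\varepsilon_i^2)^{1/2}(1-\varepsilon_j^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:local}]
Let $\bar\eta$ be an equilibrium with exactly $k\geq1$ coordinates in $(0,1)$. Restrict $F$ to the invariant $k$-dimensional face containing $\bar\eta$, and use log-odds coordinates on this face. By \eqref{jac} and (P2), the Jacobian matrix of the restriction has trace greater than $k$. One of its eigenvalues therefore has real part greater than one, and it is also an eigenvalue of $J=DF(\bar\eta)$. This proves (1).

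Split $\R^N=E^u\oplus E^c$ into the $J$-invariant subspaces for the eigenvalues of modulus greater than one and at most one. Choose $1<\lambda_0<\lambda_1$ and norms such that $\|Jy\|\geq\lambda_1\|y\|$ on $E^u$ and $\|Jy\|\leq\lambda_0\|y\|$ on $E^c$. Give $\R^N$ the maximum of the two norms. Take $0<\varepsilon<(\lambda_1-\lambda_0)/2$ and a compact convex neighborhood $U$ of $\bar\eta$ in $\mathcal D$ on which $\|DF-J\|\leq\varepsilon$.

Suppose that two points of $U$ differ by a vector $y$ with $\|y^u\|\geq\|y^c\|$. The difference of their images then has the same property, and its norm is at least $(\lambda_1-\varepsilon)\|y\|$. Since $\lambda_1-\varepsilon>1$, the closed set $W_U$ of points whose orbits stay in $U$ meets each translate of $E^u$ at most once. By Fubini's theorem, $W_U$ is null. The relative interiors of countably many such $U$ cover all equilibria other than the vertices. An orbit converging to one of these equilibria enters one of the corresponding sets $W_U$. Since the boundary of $\mathcal D$ is null, (P6) proves (2).

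At a vertex $e$, the matrix $DF(e)$ is diagonal with entries $\exp(-\beta_im_i(e))$, so strict vertices are asymptotically stable. If an inner orbit converges to $e$, then $(2e_i-1)z_i^t\to\infty$, and (P1) forces $m_i(e)\geq0$ for all $i$. This proves (3).
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:identical}]
\emph{Part (1).} By (P2) and \eqref{diff}, $T$ preserves the componentwise order. Define
\[
k_-=\#\{k:u_k\leq-c\},\qquad k_+=\#\{k:u_k<c\}\geq k_- .
\]
Call a vertex with $k$ green firms \emph{pivotal} if $k=k_-=k_+$. We first show that, for large $K$, every orbit entering the corner $\mathcal C_K(e)$ of a nonpivotal vertex converges to a vertex. There are three cases.

\emph{Case 1: $k_-<k<k_+$.} Then $u_{k-1}>-c$ and $u_k<c$, so $e$ is strict and Proposition \ref{P:local}-(3) applies.

\emph{Case 2: $k>k_-$ and $k\geq k_+$.} Then $u_{k-1}>-c$, and $u_k\geq c$ if $k<N$. Let $S=\{i:e_i=1\}$ and $\xi=(u_{N-1}-u_0)\sum_{j\in S}(1-\eta_j)$. A union bound gives, at every state,
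\[
v_i\geq u_{k-1}-\xi\quad(i\in S),\qquad v_i\geq c-\xi\quad(i\notin S).
\]
For large $K$, (P1) and (P2) show that the increments of the coordinates in $S$ exceed a positive constant whenever all these coordinates exceed $K$. They therefore grow at least linearly, and $\sum_t\xi^t<\infty$. For $i\notin S$, the bound $g_u<1$ gives
\[
z_i^{t+1}-z_i^t\geq g(z_i^t,c)-\xi^t .
\]
Since $g(\cdot,c)>0$, the sequence $z_i^t$ has a lower bound $\zeta$. Its increments then eventually exceed $g(\zeta,c)/2>0$. Hence the orbit converges to the all-green vertex.

\emph{Case 3: $k\leq k_-$ and $k<k_+$.} This is Case 2 for the mirror model.

Now suppose that $2N+1$ initial conditions, ordered by $\ll$, all have orbits that fail to converge to a vertex. Fix a large $K>M$. By (P5), at every sufficiently late time and for each $i$, at most one of these orbits has $|z_i^t|\leq K$. At least $N+1$ of them therefore lie in corners, and these corners are pivotal. Comparable vertices with the same number of green firms coincide, so these orbits all lie in one corner $\mathcal C_K(e^t)$.

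Among these orbits, one lies weakly below the middle orbit and one lies weakly above it. The middle orbit is thus also in $\mathcal C_K(e^t)$. Since $K>M$, the vertex $e^t$ is eventually constant. As $K$ can be arbitrarily large, the middle orbit converges to a vertex, which is a contradiction.

In particular, the Borel set of exceptional initial conditions meets every line $z+\R\one$ in at most $2N$ points. It is null by Fubini's theorem.

\medskip
\emph{Part (2).} Relabel the firms so that $z_1^0>\dots>z_N^0$. By \eqref{diff}, $z_i>z_j$ implies $v_i\geq v_j$. By (P2), the ranking persists, and (P5) applies to every pair of firms.

Suppose that $z_i^t$ has no limit in $[-\infty,\infty]$. As its increments are bounded, it has a bounded subsequence. By (P5), $z_j^t-z_i^t\to+\infty$ for $j<i$ and $z_j^t-z_i^t\to-\infty$ for $j>i$. Thus $v_i(\eta^t)\to u_{i-1}$ along any subsequence on which $z_i^t$ is bounded.

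Choose $\zeta$ strictly between $\liminf z_i^t$ and $\limsup z_i^t$ with $g(\zeta,u_{i-1})\neq0$. If this value is positive, the increment of $z_i^t$ is positive at all late times at which $z_i^t\in[\zeta,\zeta+M]$. The sequence then crosses $\zeta$ downward only finitely often, contradicting the choice of $\zeta$. If the value is negative, the same argument applies to upward crossings.

Every coordinate therefore converges, and (P5) allows at most one finite limit. By continuity, the limit in $\mathcal D$ is an equilibrium. Almost every initial condition has distinct coordinates, so the industry settles by Proposition \ref{P:local}-(2).

\medskip
\emph{Part (3).} Here $N\geq3$. Passing to the mirror model if necessary, assume that the pattern has $+$ at position $k$ and $-$ at position $l$, where $0\leq k<l\leq N-2$. We first construct a cycle with $u_{j+1}=u_j$ for all $j\notin\{k,l\}$.

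For scalar $z$, let $V(z)$ be the common value of the $v_i$ at the point $z\one$. With $x=\sigma(z)$,
\[
V'(z)=(N-1)\sum_{j=0}^{N-2}\binom{N-2}{j}x^{j+1}(1-x)^{N-1-j}(u_{j+1}-u_j).
\]
Put $r=l-k$ and $\omega(z)=x^{k+1}(1-x)^{N-1-k}$. By choosing $u_0$ and the two nonzero differences, we can realize any value of $V(0)$ together with any derivative of the form
\begin{equation}\label{form}
V'(z)=\omega(z)(A-A'e^{rz}),\qquad A,A'>0 .
\end{equation}

Let $\rho=(1+g_z)/g_u$. By (P2), $\rho$ is bounded and exceeds one. For $y\geq0$, define $\alpha_0(y)$ and $\alpha_1(y)$ by
\[
g(0,\alpha_0)=y,\qquad g(y,\alpha_1)=-y .
\]
By (P1) and (P2), these are continuous functions that vanish at $y=0$. For $y>0$, they satisfy $0<\alpha_0<y+c$ and $0<-\alpha_1<y+c$. For $y>0$, the function
\[
q_y(z)=\omega(z)\left[\frac{(N-1)\rho(0,\alpha_0)}{\omega(0)}\,\frac{e^{ry}-e^{rz}}{e^{ry}-1}-\frac{\rho(y,\alpha_1)}{\omega(y)}\,\frac{e^{rz}-1}{e^{ry}-1}\right]
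\]
has the form \eqref{form}, with $q_y(0)=(N-1)\rho(0,\alpha_0)$ and $q_y(y)=-\rho(y,\alpha_1)$. Consider the continuous function
\[
H(y)=\int_0^yq_y(z)\,dz+\alpha_0(y)-\alpha_1(y).
\]
As $y\to0$, the integral divided by $y$ tends to $(N-2)\rho(0,0)/2>0$. Hence $H(y)>0$ for small $y$.

As $y\to\infty$, the first term of $q_y$ contributes a bounded amount, because $\omega$ is integrable. Moreover,
\[
\omega(y)(e^{ry}-1)\leq\sigma(y)^{l+1}(1-\sigma(y))^{N-1-l}\leq e^{-y}.
\]
For $y\geq1$, the second term therefore contributes at most $-e^y\int_0^1\omega(z)(e^{rz}-1)\,dz$. Since $\alpha_0-\alpha_1<2y+2c$, we obtain $H(y)\to-\infty$.

Choose $y>0$ with $H(y)=0$, and choose the schedule with $V'=q_y$ and $V(0)=\alpha_0$. Then $V(y)=\alpha_1$, so $T$ exchanges the points $0$ and $y\one$. By \eqref{jac}, $DT(z\one)$ acts as the scalar
\[
g_u\,(\rho+V'(z))\ \text{ on }\R\one,\qquad g_u\left(\rho-\frac{V'(z)}{N-1}\right)\ \text{ on }\one^\perp,
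\]
where $g_u$ and $\rho$ are evaluated at $(z,V(z))$. The first scalar vanishes at $z=y$, and the second vanishes at $z=0$. Thus $D(T^2)(0)=0$, and the cycle is asymptotically stable in $\R^N$.

By the implicit function theorem, an asymptotically stable cycle of period two exists for all nearby schedules. These include schedules whose remaining differences have the prescribed signs. The basin of the cycle is open and nonempty, so the industry does not settle.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:two}]
A schedule with two entries is monotone, and the nine scenarios have no ties. Propositions \ref{P:identical} and \ref{P:local}-(3) prove (1).

In Scenario 9, (P1) shows that all increments exceed $\min\{u_0,u_1\}-c>0$. Scenario 5 is its mirror image. In Scenario 8, (P3) excludes equilibria inside the edges, so the claim follows from Proposition \ref{P:identical}-(2), Proposition \ref{P:local}-(3), and the persistence of the ranking.

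In all cases covered by (4), we have $u_0<u_1$, and both $\eta_{00}$ and $\eta_{11}$ are strict. In log-odds coordinates, the green basin $G$ is therefore open, closed under increasing the coordinates, and contains a corner. The same holds for the brown basin with the order reversed. It follows that
\[
\theta(z)=\inf\{r:z+r\one\in G\}
\]
is finite and satisfies $|\theta(z)-\theta(z')|\leq\|z-z'\|_\infty$. On each line $z+\R\one$, the points in neither basin form a nonempty closed interval. In Scenarios 2, 3, and 6, there is no other strict vertex, so this interval is a single point by Propositions \ref{P:local}-(3) and \ref{P:identical}-(1). These points form the curve $\{z+\theta(z)\one:z\in\one^\perp\}$. This proves (2).

By (P3), inner equilibria correspond one-to-one to fixed points of $\psi=\varphi\circ\varphi$, where $\varphi(x)=R(u_0+(u_1-u_0)x)$ and $R$ is restricted to $(-c,c)$. The domain of $\psi$ is an interval, possibly empty. Let $\mathcal SR=R'''/R'-\frac32(R''/R')^2$ be the Schwarzian derivative, and put $\kappa=e^{-c}$. On $(-c,c)$, differentiation gives
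\[
R'(u)=-\frac{1-\kappa\cosh u}{2(\cosh u-\kappa)^2}<0,\qquad
\mathcal SR(u)=-\frac12-\frac{3(1-\kappa^2)}{2(1-\kappa\cosh u)^2}<0 .
\]
Hence $\psi'>0$ and $\mathcal S\psi=(\mathcal S\varphi\circ\varphi)(\varphi')^2+\mathcal S\varphi<0$. The function $(\psi')^{-1/2}$ has second derivative $-\frac12(\psi')^{-1/2}\mathcal S\psi>0$, so it equals one at most twice. By Rolle's theorem, $\psi$ has at most three fixed points.

If $u_1=-u_0\in(1-e^{-c},c)$, then $\psi$ maps $[0,1]$ into $(0,1)$ and fixes $1/2$, with $\psi'(1/2)=u_1^2/(1-e^{-c})^2>1$. It then has a further fixed point on each side of $1/2$. This proves (3).

A lump-sum tax on brown production adds some $\tau>0$ to both $u_0$ and $u_1$. By (P2), the new map satisfies $\hat T\geq T+e^{-2c}\tau\one$, and $T$ is globally Lipschitz. For small $\varepsilon>0$, we thus have $T(z+\varepsilon\one)\leq\hat T(z)+\varepsilon\one$ for all $z$. Since $T$ preserves the order, induction gives
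\[
T^t(z+\varepsilon\one)\leq\hat T^t(z)+\varepsilon\one\qquad\text{for all }t .
\]
The new green basin therefore contains $G-\varepsilon\one$. Because $\theta$ is finite, its area in $\mathcal D$ is strictly larger.

Finally, the brown basin has the same area as the green basin of the mirror model, which also falls under (4). Its values are $(-u_1,-u_0)=(u_0,u_1)-\beta\Theta\one$. The two models coincide if $\Theta=0$. Otherwise, the preceding comparison applies with $\tau=\beta|\Theta|$. This proves (4).
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:hetero}]
Put $L_i=\beta_i\Lambda_i$. Either condition gives $L_i<2c_i$. The gradient of $v_i$ at $\eta$ is the expectation of its gradients at the vertices, so
\begin{equation}\label{row}
\sum_{j\neq i}|\partial_jv_i(\eta)|\leq L_i\qquad\text{on }\mathcal D .
\end{equation}
Integrating along segments shows that the range $[\underline v_i,\overline v_i]$ of $v_i$ has length at most $L_i$.

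\emph{Step 1: every inner orbit eventually stays in one of finitely many boxes.} Let $h_i$ be the function of (P3) for $c=c_i$, and put $I_i=h_i^{-1}([\underline v_i,\overline v_i])$. This is a closed interval, possibly empty. It is not all of $\R$, because $L_i<2c_i$.

If $h_i(z_i^t)<\underline v_i$ at some time $t$, then (P2) shows that all increments of $z_i$ from that time on are at least $g^i(z_i^t,\underline v_i)>0$. Hence this coordinate tends to $+\infty$. Likewise, it tends to $-\infty$ if $h_i(z_i^t)>\overline v_i$ at some time. Otherwise it stays in $I_i$.

Choose $K_0$ larger than the constants of (P4)-(i) for all firms. Every inner orbit then eventually stays in a box
\[
\mathcal Q=Q_1\times\dots\times Q_N,\qquad Q_i\in\{I_i,\ [K_0,\infty),\ (-\infty,-K_0]\}.
\]
Each $Q_i$ is bounded on at least one side. For $z_i\in I_i$, we have $|v_i-h_i(z_i)|\leq L_i$. Thus (P4) gives
\begin{equation}\label{keyi}
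(L_ip_ig^i_u)^2\leq2g^i_z\qquad\text{on }\mathcal Q,\text{ for all }i .
\end{equation}

\emph{Step 2: on each box, $T$ is injective and expands volume.} Put
\[
E_{ij}=\frac{p_ig^i_u}{1+g^i_z}\,\partial_jv_i,\qquad \varepsilon_i=\frac{L_ip_ig^i_u}{1+g^i_z}.
\]
Then $E_{ii}=0$, and $\sum_j|E_{ij}|\leq\varepsilon_i<1$ by \eqref{row} and \eqref{keyi}. By \eqref{jac}, the $i$th row of $DF$ is a positive multiple of the $i$th row of $I+E$.

The box is convex in the coordinates $\eta$. Given two distinct points $\eta,\eta'$ in it, choose $i$ that maximizes $|\eta_i-\eta_i'|$. By strict diagonal dominance, $F_i$ is strictly monotone along the segment joining them. Hence $T$ is injective on $\mathcal Q$.

Conjugating $DT$ by $\operatorname{diag}(p_i)$ gives $\operatorname{diag}(1+g^i_z)(I+E)$. By (P7) and \eqref{keyi},
\begin{equation}\label{det}
\det DT\geq\prod_i\left[(1+g^i_z)^2-(L_ip_ig^i_u)^2\right]^{1/2}\geq\prod_i\left[1+(g^i_z)^2\right]^{1/2}\qquad\text{on }\mathcal Q .
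\end{equation}

\emph{Step 3: convergence.} Fix a box $\mathcal Q$ and an integer $r\geq1$. Let $S$ be the compact set of points in $[-r,r]^N$ whose entire forward orbits lie in $\mathcal Q$. The map $T^t$ is injective on $S$, and increments are bounded by $M$. The change of variables formula gives
\[
\int_S\det D(T^t)(z)\,dz=\operatorname{vol}T^t(S)\leq(2r+2Mt)^N .
\]
The series $\sum_{t\geq1}t^{-N-2}\det D(T^t)(z)$ is therefore integrable over $S$. For almost every $z\in S$, it follows that $\det D(T^t)(z)=O(t^{N+2})$.

Fix such a $z$ and any $K>0$. By \eqref{det}, $\det DT\geq1$ along its orbit. Moreover, there is $\gamma_K>1$ such that $\det DT\geq\gamma_K$ whenever $\min_i|z_i^t|\leq K$. Among the first $t$ periods, only $O(\log t)$ are therefore of this kind.

Since each $Q_i$ is bounded on one side, there is a vertex $e$ such that, for all large $K$, every point of $\mathcal Q$ with $\min_i|z_i|>K$ lies in $\mathcal C_K(e)$. For every large $K$, the fraction of time that the orbit spends in $\mathcal C_K(e)$ thus tends to one. Averaging the bounded increments and using (P1), we obtain
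\[
\lim_{t\to\infty}\frac{z_i^t}{t}=(2e_i-1)\beta_im_i(e)\qquad\text{for all }i .
\]
These limits are nonzero because there are no ties. Hence the orbit converges to a vertex, which is strict by Proposition \ref{P:local}-(3).

There are countably many pairs $(\mathcal Q,r)$. By Step 1, an inner orbit that does not converge to a strict vertex enters one of the corresponding null sets. By (P6), the initial conditions of such orbits form a null set.

\emph{Step 4: the converse.} Take $C_i^B=C_i^G=C/2$ and
\[
\delta_1(\eta)=\Lambda\left(\eta_2-\tfrac12\right),\qquad \delta_2(\eta)=\Lambda\left(\tfrac12-\eta_1\right).
\]
Both exposures equal $\Lambda$. At each vertex, one margin is $(C+\Lambda)/2$ and the other is $(C-\Lambda)/2<0$. There are thus no ties and no strict vertices. By Proposition \ref{P:local}-(2) and (3), almost every orbit fails to converge.
\end{proof}

\end{document}
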